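# A Short Proof of the Chui–Li Theorem on Ridge Functions and Neural Networks

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Chui and Li that, for every sigmoidal function $\sigma$, the functions $\sigma(m\langle \mathbf v,\cdot\rangle+k)$ with $m,k\in\mathbb Z$ and $\mathbf v\in V$ span a dense subspace of $C(K)$ when $V=\mathbb Z^s$ or, more generally, when the directions of $V$ admit polynomial interpolation of every degree. The proof consists of two formulas. One is the fundamental theorem of calculus with a rounded sigmoid in place of the unit step. The other is Lagrange's formula in the direction variable. The only approximation theorem quoted is that of Weierstrass.

## 1. Introduction

Cybenko [5] proved that neural networks with one hidden layer and a sigmoidal activation approximate every continuous function on a cube. Chui and Li [3] showed that integer weights and thresholds suffice, and that the directions may be confined to any set with a certain interpolation property. Their argument starts from an annihilating measure, as does the later exposition [10], and they asked for a constructive one. The purpose of this paper is to give a constructive proof with as few steps as possible.

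The simplest earlier proof that we know is assembled from two results (cf. the survey [11]). The first is the staircase approximation of a continuous function of one variable, as in Chen, Chen, and Liu [2] and Costarelli and Spigler [4]. One chooses a mesh by uniform continuity and then a steepness that depends on the mesh. The neurons to the left of, near, and to the right of a given point are estimated separately; see [1, Section 6] for the details. To obtain integer parameters, one must also take rational nodes and a steepness that clears their denominators. The second result is the density of ridge functions, due to Vostrecov and Kreines [16] and Lin and Pinkus [8], which is proved by a duality argument in spaces of homogeneous polynomials. The recent elementary proofs of Monico [9] and Sung [14] use three and two hidden layers, respectively, so they do not give this theorem.

Our proof shortens both parts. Since the Weierstrass theorem is used in any case, the only functions of one variable that have to be approximated are powers or an exponential. Such a function is an integral of unit steps, and in Section 2 we replace the step at $y$ by $\sigma(mt-\lfloor my\rfloor)$ *under the integral sign*. The rounding makes the integral a finite network and makes its thresholds integers. One limit, $m\to\infty$, remains. There is no modulus of continuity, no second scale, and no sum to estimate. This already settles the case $V=\mathbb Z^s$. In Section 3, we apply the interpolation hypothesis directly to a power of a linear form and read off the monomials, without duality, a dimension count, or a proof of linear independence. Section 4 combines the two formulas.

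The passage through ridge polynomials is that of [3, 8, 16], and the sums produced by our integral have the same form as those in [2, 4]. Writing a function as an integral of steps is standard (cf. [15]), though an integral representation is usually followed by a separate discretization, as in Funahashi [7]. The use of exponentials in Section 2 comes from Diaconis and Shahshahani [6]. The connection between interpolation and powers of linear forms is classical (cf. [13] and [12, Chapter 5]), and we claim no priority for the identity in Section 3. Our contribution is the rounded integral, which we have not seen elsewhere, and the reduction of the whole theorem to these two formulas.

## 2. Sigmoidal Functions with Integer Parameters

As in [3], a function $\sigma\in C(\mathbb R)$ is *sigmoidal* if

$$\lim_{t\to-\infty}\sigma(t)=0,\qquad \lim_{t\to+\infty}\sigma(t)=1. \tag{2.1}$$

Such a function is bounded. Throughout, $\sigma$ is sigmoidal, $K\subset\mathbb R^s$ is compact, $s\ge1$, and $\|\cdot\|$ is the supremum norm. By the Weierstrass theorem we mean the statement that the polynomials are dense in $C(K)$ for every such $K$. We begin with [3, Theorem 2.1].

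**Theorem 2.1.** *The functions $\sigma(\langle\mathbf w,\cdot\rangle+k)$, where $\mathbf w\in\mathbb Z^s$ and $k\in\mathbb Z$, span a dense subspace of $C(K)$.*

The following lemma contains the only estimate in the paper.

**Lemma 2.1.** *For $g\in C^1[a,b]$ and $m=1,2,\dots$, put*

$$G_m(t):=g(a)\,\sigma(t+m)+\int_a^b g'(y)\,\sigma\bigl(mt-\lfloor my\rfloor\bigr)\,dy. \tag{2.2}$$

*Then $G_m$ is a finite linear combination of functions $\sigma(jt+k)$ with $j,k\in\mathbb Z$ and $j\geq1$, and $G_m\to g$ uniformly on $[a,b]$.*

*Proof.* The first assertion holds because $\lfloor my\rfloor$ takes finitely many values on $[a,b]$. For the second, note that $g(a)\sigma(t+m)\to g(a)$ uniformly, and that

$$g(t)=g(a)+\int_a^b g'(y)\,H(t-y)\,dy,\qquad a\le t\le b, \tag{2.3}$$

where $H$ is the indicator function of $(0,\infty)$. Let $\varepsilon>0$. Since $mt-\lfloor my\rfloor$ is within $1$ of $m(t-y)$, it follows from (2.1) that, for all large $m$,

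$$\bigl|\sigma(mt-\lfloor my\rfloor)-H(t-y)\bigr|\le\varepsilon\qquad\text{whenever }|t-y|\ge\varepsilon .$$

The remaining $y$ lie in an interval of length $2\varepsilon$, where this difference is at most $\|\sigma\|+1$. Hence, for every $t\in[a,b]$, the integrals in (2.2) and (2.3) differ by at most $\|g'\|\,(b-a+2\|\sigma\|+2)\,\varepsilon$. ∎

*Proof of Theorem 2.1.* Let $\mathbf w\in\mathbb Z^s$. Apply the lemma to $g(t)=e^t$ on an interval containing $\langle\mathbf w,K\rangle$, and substitute $t=\langle\mathbf w,\mathbf x\rangle$. This shows that the closed span contains $e^{\langle\mathbf w,\mathbf x\rangle}$, so it contains every polynomial in $e^{x_1},\dots,e^{x_s}$. These are dense in $C(K)$ by the Weierstrass theorem in the coordinates $z_j=e^{x_j}$. ∎

## 3. Ridge Functions and Lagrange's Formula

We now restrict the directions. Write $\mathbf x=(x_1,\mathbf x')$ with $\mathbf x'\in\mathbb R^{s-1}$. Following [3], set $\tau\mathbf x:=\mathbf x'/x_1$ when $x_1\neq0$, and for $V\subset\mathbb R^s$ let $V'$ consist of the vectors in $V$ with nonzero first coordinate. Let $\pi_n^{s-1}$ be the space of polynomials on $\mathbb R^{s-1}$ of total degree at most $n$.

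**Definition** [3]. *The set $\tau V'$ has the interpolation property if, for every $n\ge1$, it contains points $\mathbf u_1,\dots,\mathbf u_N$ at which arbitrary data are interpolated by exactly one element of $\pi_n^{s-1}$.*

For $s=1$, we regard $\mathbb R^0$ as a point, so the condition says that $V$ has a nonzero element. The second assertion below is [3, Theorem 3.1].

**Theorem 3.1.** *If $\tau V'$ has the interpolation property, then every polynomial on $\mathbb R^s$ is a linear combination of powers $\langle\mathbf v,\cdot\rangle^d$ with $\mathbf v\in V$ and $d\ge0$. In particular, the ridge functions $g(\langle\mathbf v,\cdot\rangle)$, where $\mathbf v\in V$ and $g\in C(\mathbb R)$, span a dense subspace of $C(K)$.*

*Proof.* Given $n$, choose points $\mathbf u_i=\tau\mathbf v_i$ as in the definition, with $\mathbf v_i\in V'$, and let $\ell_i\in\pi_n^{s-1}$ satisfy $\ell_i(\mathbf u_j)=\delta_{ij}$. For $0\le d\le n$ and fixed $\mathbf x$, Lagrange's formula $p=\sum_i p(\mathbf u_i)\ell_i$ applies to $p(\mathbf u)=(x_1+\langle\mathbf u,\mathbf x'\rangle)^d$ and gives

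$$\bigl(x_1+\langle\mathbf u,\mathbf x'\rangle\bigr)^d=\sum_{i=1}^N\ell_i(\mathbf u)\left(\frac{\langle\mathbf v_i,\mathbf x\rangle}{v_{i,1}}\right)^{d}. \tag{3.1}$$

Let $\alpha=(\alpha_1,\alpha')$ be a multi-index with $|\alpha|=d$. Comparing the coefficients of $\mathbf u^{\alpha'}$, we obtain

$$\frac{d!}{\alpha!}\,\mathbf x^\alpha=\sum_{i=1}^N\ell_{i,\alpha'}\left(\frac{\langle\mathbf v_i,\mathbf x\rangle}{v_{i,1}}\right)^{d}, \tag{3.2}$$

where $\ell_{i,\alpha'}$ is the coefficient of $\mathbf u^{\alpha'}$ in $\ell_i$. This proves the first assertion, and the Weierstrass theorem gives the second. ∎

## 4. Networks with Prescribed Directions

The general theorem of Chui and Li [3, abstract and Theorem 4.1] now follows.

**Theorem 4.1.** *If $\tau V'$ has the interpolation property, then*

$$\operatorname{span}\{\sigma(m\langle\mathbf v,\cdot\rangle+k):\ \mathbf v\in V,\ m,k\in\mathbb Z\} \tag{4.1}$$

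*is dense in $C(K)$.*

*Proof.* By Lemma 2.1 with $g(t)=t^d$ and $t=\langle\mathbf v,\mathbf x\rangle$, the closure of (4.1) contains $\langle\mathbf v,\cdot\rangle^d$ for all $\mathbf v\in V$ and $d\ge0$. By Theorem 3.1 it contains every polynomial, and so it equals $C(K)$. ∎

The statement printed as Theorem 4.1 in [3] omits the factor $m$, although the abstract and the proof there include it. The factor is needed. Take $\sigma(t)=\min(1,\max(0,t))$, $V=\{1\}\times\mathbb Z$, and $K=[0,1]\times\{0\}$. Then $\tau V'=\mathbb Z$ has the interpolation property, but each $\sigma(\langle\mathbf v,\mathbf x\rangle+k)$ restricts to $0$, $x_1$, or $1$ on $K$. Since our proof uses only $m\ge1$, the factor may be dropped when $V$ is closed under multiplication by positive integers.

We close by writing down the networks that the proof produces. Let $P=\sum_{|\alpha|\le n}a_\alpha\mathbf x^\alpha$ be a polynomial approximating $f\in C(K)$, for instance a Bernstein polynomial of $f$ if $K$ is a cube. By (3.2),

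$$P(\mathbf x)=\sum_{i=1}^N g_i(\langle\mathbf v_i,\mathbf x\rangle),\qquad g_i(t):=\sum_{|\alpha|\le n}a_\alpha\,\frac{\alpha!}{|\alpha|!}\,\ell_{i,\alpha'}\left(\frac{t}{v_{i,1}}\right)^{|\alpha|}.$$

Choose a positive integer $R$ such that $|\langle\mathbf v_i,\mathbf x\rangle|\le R$ on $K$ for all $i$. Evaluating (2.2) with $[a,b]=[-R,R]$, we find that

$$\sum_{i=1}^N\left\{g_i(-R)\,\sigma(\langle\mathbf v_i,\mathbf x\rangle+m)+\sum_{k=-mR}^{mR-1}\left[g_i\!\left(\frac{k+1}{m}\right)-g_i\!\left(\frac km\right)\right]\sigma(m\langle\mathbf v_i,\mathbf x\rangle-k)\right\}$$

tends to $P$ uniformly on $K$ as $m\to\infty$. The coefficients do not depend on $\sigma$. Moreover, the continuity of $\sigma$ was used only to ensure boundedness, because the integrand in (2.2) is always $g'$ times a step function of $y$. The same networks therefore converge for every bounded function $\sigma$ satisfying (2.1).
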